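# Stationary Points of Sparse Nonconvex Problems Need Almost Linear Parallel Time, Unless All Circuits Can Be Sped Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much parallelism can gain over greedy sequential updates in nonconvex optimization. For a quadratic on $[-1,1]^n$ with bounded coefficients and four nonzeros per row, one processor running the Gauss-Southwell method brings every coordinate residual below $n^{-\eta}$ in time $O(n^{1+2\eta}\log n)$. We prove that, for every $\eta>0$, the evaluation of any Boolean circuit with $T$ gates reduces to this task with $n\le T^{1+\eta}$. Hence no algorithm with polynomially many processors solves it in worst-case time $n^{1-c}$ for any $c>0$, unless all circuits can be evaluated with a polynomial parallel speed-up. Under the same hypothesis, a locally maximal cut of an unweighted graph with $m$ edges cannot be found in parallel time $m^{1-c}$, although $m$ sequential flips always suffice.

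## I. Introduction

The minimization of a quadratic over a box,
$$\min_{\mathbf x\in[-1,1]^n} V(\mathbf x)\triangleq\tfrac12\mathbf x^T\mathbf A\mathbf x+\mathbf b^T\mathbf x, \tag{1}$$
is one of the simplest nonconvex problems with a smooth part and a separable convex part. For such problems, Facchinei, Scutari and Sagratella [1] proposed a framework, FLEXA, that computes a residual for each block of variables and updates some of the blocks in parallel. At one end of the framework is the Jacobi method, which updates every block. At the other end is the Gauss-Southwell method, which updates only the block with the largest residual. Their nonconvex experiments used box-constrained quadratics and stopped when the largest residual was small. They left the theory of the parallel speed-up open.

There is reason to expect a large speed-up. Jacobi iterations reduce the *average* residual at a rate that does not depend on $n$, and for sparse $\mathbf A$ each iteration takes constant parallel time. Only a small fraction of the coordinates then remain to be fixed. One may hope to fix them quickly with a better selection rule, a better approximation of $V$, or parallel linear algebra.

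We show that in the worst case this cannot be done, unless every circuit can be sped up polynomially. The main features of the result are:

i) it covers every algorithm with polynomially many processors and full access to $\mathbf A$ and $\mathbf b$;

ii) it holds when each variable interacts with at most three others and the tolerance is $n^{-\eta}$, for any fixed $\eta>0$;

iii) the lower bound, with exponent $1$ in $n$, almost matches the time $n^{1+2\eta+o(1)}$ taken by *one* processor;

iv) it applies even if saddle points are accepted as solutions; and

v) it extends to locally maximal cuts in unweighted graphs.

The underlying reduction is unconditional. It embeds an arbitrary circuit in a quadratic of almost the same size, and every approximate stationary point of that quadratic contains the correct computation.

Section II states the problem and the complexity hypothesis. Section III presents the results, and Section IV constructs the hard instances. Section V discusses earlier work, and Section VI concludes. The proofs are in the Appendix.

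## II. Problem Definition

**Assumptions.** We study (1) under the following conditions:

- (A1) $\mathbf A$ is symmetric and has at most four nonzero entries per row;
- (A2) $\sum_j|A_{ij}|\le1$ and $|b_i|\le 1$ for all $i$;
- (A3) the data are rationals with $O(\log n)$ bits.

**Stationarity.** Write $[s]_\alpha^\beta$ for the projection of $s$ onto $[\alpha,\beta]$. Following [1], define
$$\widehat x_i(\mathbf x)\triangleq[x_i-\nabla_iV(\mathbf x)]_{-1}^{1},\qquad E_i(\mathbf x)\triangleq|\widehat x_i(\mathbf x)-x_i| .$$
A feasible $\mathbf x$ is *$\varepsilon$-stationary* if $\max_iE_i(\mathbf x)\le\varepsilon$.

The proofs use a second notion. A point of a box is *$\varepsilon$-KKT* if, for all $i$,
$$\nabla_iV\le\varepsilon\ \text{ unless $x_i$ is at its lower bound},\qquad \nabla_iV\ge-\varepsilon\ \text{ unless $x_i$ is at its upper bound}. \tag{2}$$
Under A2, if $\mathbf x$ is $\varepsilon$-stationary, then $\widehat{\mathbf x}(\mathbf x)$ is $2\varepsilon$-KKT. Indeed, $\mathbf x-\nabla V(\mathbf x)-\widehat{\mathbf x}$ is normal to the box at $\widehat{\mathbf x}$, and neither the point nor the gradient moves by more than $\varepsilon$ in any coordinate.

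**Parallel computation.** A *parallel algorithm* runs on a PRAM with polynomially many processors. A map is *in NC* if a parallel algorithm computes it in polylogarithmic time. Circuits have fan-in two. Our lower bounds use the following hypothesis.

- (H) There is no $c>0$ for which a parallel algorithm evaluates every Boolean circuit with $T$ gates, on a given input, in time $O(T^{1-c})$.

If (H) fails, then by [10] every polynomial-time multitape Turing machine computation has a polynomial parallel speed-up. Known general simulations save only a logarithmic factor [11]. Our lower bounds also hold for randomized algorithms if (H) is assumed for them.

## III. Main Results

We start with the sequential benchmark. It is the scheme of [1] with a linearized objective, unit proximal weights and step-size, and one selected variable.

> **Algorithm 1: Gauss-Southwell method**
>
> **Data:** $\varepsilon\in(0,1)$, $\mathbf x=\mathbf 0$.
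>
> (S.1) Choose $i$ maximizing $E_i(\mathbf x)$. If $E_i(\mathbf x)\le\varepsilon$: STOP.
>
> (S.2) Replace $x_i$ by $\widehat x_i(\mathbf x)$, rounded toward $x_i$ to a multiple of $1/\lceil2/\varepsilon\rceil$. Go to (S.1).

**Proposition 1.** *Under A1–A3, Algorithm 1 stops after at most $12n/\varepsilon^2$ updates. It uses $O(n\varepsilon^{-2}\log n)$ arithmetic operations on one processor.*

*Proof.* See Appendix C. ∎

Our main theorem says that this nearly linear amount of work can contain an arbitrary computation of nearly the same length.

**Theorem 2.** *For every $\eta>0$ there are two maps in NC with the following properties, for all sufficiently large $T$.*

*(a) The first takes a Boolean circuit with $T$ gates, together with its input. It returns an instance of (1) that satisfies A1–A3, has $T\le n\le T^{1+\eta}$, and has $\mathbf A$ and $\mathbf b$ entrywise nonnegative.*

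*(b) The second takes the circuit and any $n^{-\eta}$-stationary point of that instance. It returns the values of all the gates.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Assume (H), and let $\eta,c>0$. No parallel algorithm finds an $n^{-\eta}$-stationary point of every instance satisfying A1–A3 in time $O(n^{1-c})$. Consequently, for no constant $C$ can $\varepsilon$-stationary points be found, for all $\varepsilon$, in parallel time $O(n^{1-c}\varepsilon^{-C})$.*

*Proof.* See Appendix C. ∎

Thus, at tolerance $n^{-\eta}$, passing from one processor to polynomially many lowers the worst-case time exponent by at most $2\eta$.

The average residual behaves very differently. The Jacobi step $\mathbf x\leftarrow\widehat{\mathbf x}(\mathbf x)$ decreases $V$ by at least $\frac12\sum_iE_i^2$, and the range of $V$ is at most $3n$. So within $K$ steps it reaches a point at which at most a fraction $6/(K\varepsilon^2)$ of the residuals exceed $\varepsilon$. All the difficulty lies in the remaining coordinates.

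### A. Discrete local search

A cut of a graph is *locally maximal* if moving one vertex to the other side does not enlarge it. In an unweighted graph with $m$ edges, any sequence of improving moves reaches such a cut within $m$ moves.

**Theorem 4.** *For every $\eta>0$ and all large $T$, a circuit with $T$ gates and its input can be mapped in NC to a simple unweighted graph with $m\le T^{1+\eta}$ edges, so that the gate values can be recovered in NC from any locally maximal cut. Under (H), no parallel algorithm finds locally maximal cuts in time $O(m^{1-c})$, for any $c>0$.*

*Proof.* See Appendix D. ∎

## IV. The Hard Instances

We first describe the ideas informally.

**Encoding the computation.** The usual way to embed a circuit in an objective gives earlier gates larger weights. We can afford weight ratios of only $T^{O(\eta)}$. A false computation with one bad gate would then have an almost optimal value, and Algorithm 1 would stop close to it. We therefore store gate values in error-correcting codes, so that a false computation violates many terms.

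**Merging at several scales.** A long codeword cannot be rewritten after every gate. We encode short blocks of gates, merge them into longer blocks, and discard the short ones. A finished block is held in place by a certificate that checks all its gates at once.

**Capping the penalties.** A clock variable switches constraints on and off, and is rewarded for advancing. The penalty of each block is capped, and the cap grows faster than the reward. Above the cap, the clock is pushed backward. Below the cap, the stored words are close to the true codewords, the remaining errors are unstable, and the clock is pushed forward. So the clock can rest only at the end of a correct computation.

### A. Blocks, registers and the schedule

Fix an integer $k\ge2$. Throughout, $T$ is large in terms of $k$, and **exponents written $O(1)$ do not depend on $k$**.

After a constant-factor increase in size, we may assume that the circuit has the following form. Its input is hard-wired and its gates are listed in topological order. Each gate computes $1-uv$, where each operand is an earlier gate or the constant $0$. Each gate is used at most once as a left operand and at most once as a right operand. Larger fan-out is obtained by trees of double negations.

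Let $h$ be the least power of two with $h^{k-1}\ge T$, and pad the circuit to $h^{k-1}$ gates. Choose a prime $q\in[8kh,16kh]$. Identify $\mathbb F=\mathbb F_q$ with $\{0,\dots,q-1\}$, and let $H=\{0,\dots,h-1\}$. The *encoding* of a table $H^l\to\mathbb F$ is its unique extension to a polynomial on $\mathbb F^l$ of degree less than $h$ in each variable.

**Blocks.** For $1\le l\le k$, split the gates into consecutive *blocks of level $l$*, each with $h^{l-1}$ gates. The blocks form an $h$-ary tree with root $o$. For a block $I$ of level $l$, put $N_I=q^l$, and place its gates and their operands at distinct points of $H^l$.

Let $X_I^*$ encode the values of the operands that lie outside $I$. Let $Y_I^*$ encode the values of the gates of $I$. Both tables are zero elsewhere.

For encodings $X,Y$, let $\mathcal G_I(X,Y)$ encode the following table. At each gate of $I$ it equals $1-uv$, with nonconstant operands read from $X+Y$, and elsewhere it is zero. By induction along the gates,
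$$Y=\mathcal G_I(X_I^*,Y)\iff Y=Y_I^*. \tag{3}$$

**Rules.** A *register* is an array indexed by some $\mathbb F^l$. A *rule* has a target register $y$ and at most two source registers $y',y''$. It prescribes
$$y(a)=\varphi_a\big(y'(\pi'a),\,y''(\pi''a)\big)\quad\text{for all } a,$$
for given functions $\varphi_a:\mathbb F^2\to\mathbb F$. Missing sources are read as $0$. Each map $\pi',\pi''$ is the identity, fixes one coordinate to a constant, drops the last coordinate, or appends a zero.

A *routine* is a list of rules that computes one register from others through fresh intermediate registers. Each block has registers $X_I,Y_I,Z_I$. Lemma 5 provides the following routines, where $J$ is a child of $I$.

- $\mathrm{In}(J)$ computes $X_J$ from $X_I$ and the $Y$-registers of the earlier children of $I$.
- $\mathrm{Out}(I)$ computes $Y_I$ from the $Y$-registers of the children of $I$, or from $X_I$ at level 1.
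- $\mathrm{Back}(J)$ computes $Y_J$ from $Y_I$.
- $\mathrm{Ver}(J)$ computes $Z_J=\mathcal G_J(X_J,Y_J)$.

Starting from $X_I^*$ and $Y_I^*$, every register in use acquires a *true value*, and the true values satisfy all the rules.

The *certificate* $\mathrm{Cert}(J)$ is the list consisting of $\mathrm{Ver}(J)$, the copy rule $Y_J(a)=Z_J(a)$, and a *test*. The test has source $Z_J$ and no target, and is defined in (5) below. Rules and tests are both called *constraints*.

The next schedule is used only to define the objective. Constraints are switched one at a time. A list is switched on in order and off in reverse order. The root begins by switching on a rule without sources that sets $X_o=0$.

> **Algorithm 2: The schedule $\mathrm{Run}(I)$**
>
> **Data:** a block $I$ with children $J_1,\dots,J_h$ (none at level 1).
>
> (S.1) For $c=1,\dots,h$: switch on $\mathrm{In}(J_c)$, then do $\mathrm{Run}(J_c)$.
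>
> (S.2) Switch on $\mathrm{Out}(I)$. If $I=o$: STOP.
>
> (S.3) Switch on $\mathrm{Cert}(I)$, then switch off $\mathrm{Out}(I)$.
>
> (S.4) For $c=h,\dots,1$: switch on $\mathrm{Back}(J_c)$, then switch off $\mathrm{Cert}(J_c)$, $\mathrm{Back}(J_c)$ and $\mathrm{In}(J_c)$, in this order.

Block $I$ *owns* $\mathrm{Out}(I)$ and the lists In, Back and Cert of its children. The root also owns its initial rule. Note that **a constraint is switched off only by its owner**.

Let $U=q^4$. Lay out the steps of $\mathrm{Run}(I)$ in order inside $[2,U-2]$, with gaps of length one. Each switch gets a *slot* of length one, and each call $\mathrm{Run}(J)$ gets a *window* $[w_J,w_J+q^3]$. Routines have at most $q^3/20$ rules, so the total length is at most $(2h+1)q^3$ and everything fits. Each block owns at most $q^4$ constraints.

### B. The objective

Register entries now become real variables in $[0,q-1]$. Each block also has a *clock* $t_I$, with $t_o\in[0,U]$ and $t_I\in[-1,U+1]$ for $I\ne o$. The symbol $\mathbb E$ denotes a uniform average.

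**Reading a register.** Let $\Omega_l$ be the multiset of the $q^{100}$ vectors
$$\sum_{i=1}^{50}\beta_i(1,\alpha_i,\dots,\alpha_i^{l-1}),\qquad \alpha_i,\beta_i\in\mathbb F .$$
Let $L$ interpolate linearly the map $s\mapsto(-s\bmod q)$ on the integers. Let $R$ equal $i$ on $[i-\frac14,i+\frac14]$ for each integer $i$, and be linear in between. The *reading* of a register $y$ is
$$\tilde y(a)\triangleq R\Big(\mathbb E_{\omega\in\Omega_l}\,L\Big(\sum_{\lambda\in\mathbb F\setminus\{0\}}y(a+\lambda\omega)\Big)\Big)\in[0,q-1].$$

**Residuals.** For a rule $j$, let $\bar\varphi_a$ interpolate linearly the map $u+qv\mapsto\varphi_a(u,v)$, and put
$$r_j(a)\triangleq y(a)-\bar\varphi_a\big(\tilde y'(\pi'a)+q\,\tilde y''(\pi''a)\big). \tag{4}$$
For a test $j$ with source $Z$ on $\mathbb F^l$, let $c_s=(-1)^s\binom hs\bmod q$, and put
$$r_j(a)\triangleq\operatorname{dist}(\tilde Z(a),\mathbb Z)+\sum_{i=1}^l\operatorname{dist}\Big(\sum_{s=0}^hc_s\tilde Z(a+se_i),\,q\mathbb Z\Big). \tag{5}$$
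In both cases $|r_j|\le q^2-1$.

**Switching.** Suppose constraint $j$ is switched on by block $I$ in the slot $[\tau,\tau+1]$, and off by block $I'$ in the slot $[\tau',\tau'+1]$. Its *slack* is
$$\ell_j\triangleq q^{-9}+q^2\big(1-[t_I-\tau]_0^1+[t_{I'}-\tau']_0^1\big).$$
The last term is omitted if $j$ is never switched off. We call $j$ *on* if $\ell_j=q^{-9}$, and *off* if $\ell_j\ge q^2$.

**Penalties.** With $\Gamma=q^{14}$, define
$$D_I\triangleq\sum_{j\text{ owned by }I}\mathbb E_a\big[(r_j(a)-\ell_j)_++(-r_j(a)-\ell_j)_+\big],$$
$$\Psi_I\triangleq\min\Big\{t_I+2,\ \ \Gamma D_I+\frac1q\sum_{J\text{ child of }I}\Psi_J\Big\}. \tag{6}$$
For a child $J$ of $I$, let $\kappa_J\triangleq[q(t_I-w_J)]_0^U$. With $W=q^{18}$, the objective is
$$\Phi\triangleq N_o\Big(\Psi_o-\frac{t_o}2\Big)+\frac W2\sum_{J\ne o}N_J(t_J-\kappa_J)^2 . \tag{7}$$

The Appendix shows that $\Phi$ has no spurious approximate critical points. It then converts $\Phi$ into an instance of (1).

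## V. Related Works

**Parallel methods and oracle bounds.** The speed-up guarantees of [2], [3] concern the objective value of convex problems. For nonconvex functions, lower bounds for the Euclidean norm of the gradient are proved in [4], and in [5] for polynomially many queries per round. These bounds hide the function behind an oracle. They do not apply to (1), whose data can be learned in one round of $n+1$ gradient queries.

**Explicit problems.** Ye [24] finds approximate KKT points of quadratic programs in time polynomial in $n$ and $1/\varepsilon$. Fearnley, Goldberg, Hollender and Savani [6] prove CLS-completeness for box-constrained quadratics at exponentially small tolerance. Theorem 2 concerns tolerances at which the sequential problem takes almost linear time.

The closest earlier result is that of Schäffer and Yannakakis [7]: finding a locally maximal cut of an unweighted graph is P-complete. This excludes polylogarithmic time unless P = NC, but it leaves room for polynomial speed-ups. Condon [8] and Reinhardt [9] introduced strict forms of P-completeness to address such speed-ups. Theorems 2 and 4 are in that spirit, and their reductions have almost linear size. In the distributed LOCAL model, where local computation is free, locally maximal cuts of bounded-degree graphs need only polylogarithmically many rounds [12]. Our lower bounds concern computation time.

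**Techniques.** The construction borrows several known ideas.

- Polynomial encodings of computations come from [13], and computing on encoded data from [14].
- Correction along lines comes from [15], and $\Omega_l$ is a standard small-bias set; see [16].
- Recursive merging of certificates appears in [19], [20], and orderly erasure in [21].
- Embedding a path in a background that slopes back to the start is used in [22]. Codes are combined with path embeddings in [23].
- The quadratic gadget in Lemma 10, and its interpretation as backpropagation, are from [6].

The new ingredient is the nested capped penalty (6), together with its clocks and schedule. It excludes spurious stationary points while keeping the size almost linear and all local weights small.

## VI. Conclusions

Under (H), polynomially many processors improve the worst-case time exponent of the Gauss-Southwell method by at most $2\eta$, on sparse nonconvex box-constrained quadratics at max-norm tolerance $n^{-\eta}$. Any larger guaranteed speed-up must use further structure or a weaker stopping criterion. The result is asymptotic, with very large constants, and it does not cover convex problems. Whether it holds at constant tolerance, or for cuts in graphs of constant degree, remains open.

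## Appendix

Throughout, $\delta\triangleq q^{-43}$.

### A. Intermediate results

**Lemma 5.** *The routines of Section IV-A can be constructed in NC, each with at most $q^3/20$ rules. If the inputs of a routine are arbitrary encodings, then all its registers have degree less than $2h$ in each variable.*

*Proof.* Write $a^{i\leftarrow s}$ for $a$ with coordinate $i$ set to $s$. The operation
$$P\mapsto\sum_{s\in H}C_s(a)\,P(a^{i\leftarrow s}) \tag{8}$$
takes $h$ rules, one for each partial sum. Take for $C_s$ the Lagrange polynomials in $a_i$, and apply (8) for $i=1,\dots,l$. This *reduces* $P$ to the encoding of $P|_{H^l}$. So sums and entrywise products of encoded tables can be computed within the degree bound.

Identify $H^l$ with a binary cube. By Beneš routing, every permutation of it is a product of fewer than $2l\log_2h$ permutations, each moving points along only one bit. The factors can be found in NC [18]. Each factor is realized by (8), with $C_s$ the encodings of 0/1 tables, followed by a reduction. A partial injection is a permutation followed by multiplication by a 0/1 table. Dropping or appending a coordinate passes between adjacent levels.

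In, Back, and Out above level 1 are sums of at most $h+1$ such rearrangements. The map $\mathcal G_I$ needs two rearrangements and one product, because the left and right operand maps are partial injections. At level 1, Out computes $\mathcal G_I(X_I,0)$. Each routine has $O(k^2h^2\log h)$ rules. ∎

Given a set $\mathcal C$ of constraints, define the registers *pinned* by $\mathcal C$ inductively:

- the target of a rule in $\mathcal C$ is pinned if its sources are pinned;
- $Y_I$ is pinned if $X_I$ is pinned and $\mathrm{Cert}(I)\subseteq\mathcal C$.

Call $\mathcal C$ *closed* if it pins the sources of all its constraints.

**Lemma 6.** *Every switch in the schedule passes between sets $\mathcal C$ and $\mathcal C\cup\{j\}$, where $\mathcal C$ is closed and pins the sources of $j$. The final set is closed and pins $Y_o$.*

*Proof.* Switching on a routine or a certificate whose inputs are pinned by a closed set has the stated property, and gives a closed set. The same holds for the reverse process, because the property does not depend on the direction of the switch.

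We use induction on the level. Suppose $\mathrm{Run}(I)$ starts from a closed set $\mathcal C_0$ that pins $X_I$. We show that its switches have the property and that, for $I\neq o$, it ends at $\mathcal C_0\cup\mathrm{Cert}(I)$. The first paragraph and the induction hypothesis cover all steps through switching on $\mathrm{Cert}(I)$.

For the remaining steps, put
$$\mathcal B_c=\mathcal C_0\cup\mathrm{Cert}(I)\cup\bigcup_{c'\le c}\big(\mathrm{In}(J_{c'})\cup\mathrm{Cert}(J_{c'})\big).$$
Each $\mathcal B_c$ is closed and pins $Y_I,Y_{J_1},\dots,Y_{J_c}$. Switching off $\mathrm{Out}(I)$ reverses its addition to $\mathcal B_h$. In (S.4), $\mathrm{Back}(J_c)$ is first added to $\mathcal B_c$. The three removals then reverse the addition of $\mathrm{In}(J_c)$, $\mathrm{Back}(J_c)$ and $\mathrm{Cert}(J_c)$ to $\mathcal B_{c-1}$. In each of these additions the inputs are pinned. ∎

Say that a register $y$ is *close* to a polynomial $P$ if $\mathbb E|y-P|\le1/(16q^2)$.

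**Lemma 7.** *Let $y$ be close to a polynomial $P$ of degree less than $2h$ in each variable. For all but a fraction $\delta$ of the points $a$, the argument of $R$ in $\tilde y(a)$ is within $1/8$ of $P(a)$, and so $\tilde y(a)=P(a)$. Moreover, $P$ can be recovered from $y$ in NC.*

*Proof.* The total degree of $P$ is less than $q-1$, so $\sum_{\lambda\in\mathbb F}P(a+\lambda\omega)=0$ in $\mathbb F$. Put $e=|y-P|$. Since $L$ is $q$-Lipschitz, the argument of $R$ differs from $P(a)$ by at most $q^2(\mathcal Ae)(a)$, where
$$(\mathcal Ae)(a)=\mathbb E_{\lambda\neq0,\,\omega\in\Omega_l}\,e(a+\lambda\omega).$$
The eigenvalue of $\mathcal A$ at a nonzero character $\xi$ is
$$\Pr_\alpha\Big[\sum_i\xi_i\alpha^{i-1}=0\Big]^{50}\le(k/q)^{50}\le q^{-25}.$$
Hence $\mathcal Ae$ has variance at most $q^{-48}$. By Chebyshev's inequality, $\mathcal Ae>1/(8q^2)$ on a fraction at most $256q^{-44}\le\delta$.

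To recover $P(a)$, average over all $\omega\in\mathbb F^l$ instead. The error is then at most $q^2\,\mathbb Ee\le1/16$ for every $a$. ∎

A constraint whose sources satisfy Lemma 7 therefore uses only correct readings, except at a fraction at most $2q\delta$ of its points.

We also need Viderman's theorem on tensor codes [17], in the following form. *For each $l\ge3$ there is a constant $K_l$ with this property. For every linear code $C$ of relative distance at least $1/2$, the relative distance of a word from $C^{\otimes l}$ is at most $K_l$ times the average relative distance of its restrictions to axis-parallel hyperplanes from $C^{\otimes(l-1)}$.* By iteration, for $l\le k$ the distance is at most $K$ times the fraction of axis-parallel planes on which the word is not in $C^{\otimes2}$, where $K$ depends only on $k$.

**Lemma 8.** *If $\mathbb E|r_j|\le2q^{-9}$ for all $j\in\mathcal C$, then every register pinned by $\mathcal C$ is close to its true value.*

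*Proof.* Suppose the sources of a rule in $\mathcal C$ are close to polynomials as in Lemma 7. Then the target has mean distance at most $2q^{-9}+2q^2\delta$ from the result of applying the rule to those polynomials. So it is close to that result. This handles the first way of being pinned.

Now let $\mathrm{Cert}(I)\subseteq\mathcal C$, with $X_I$ close to $X_I^*$. Round $\tilde Z_I$ to an integer array $f$. By (5), $\mathbb E|\tilde Z_I-f|\le2q^{-9}$. Since $\sum_sc_s\le q^2$, the $h$-th difference of $f$ along each axis vanishes modulo $q$ except at a fraction $3q^{-7}$ of the points.

A function on $\mathbb F$ whose $h$-th difference vanishes has degree less than $h$. If $l\le2$, there are no exceptional points, so $f$ is an encoding. If $l\ge3$, then $f$ restricts to an encoding on all but a fraction $6q^{-5}$ of the axis-parallel planes. In either case there is an encoding $P$ with
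$$\mathbb E|\tilde Z_I-P|\le2q^{-9}+6Kq^{-4}\le q^{-3}.$$

The residual of the copy rule is $Y_I-\tilde Z_I$, so $Y_I$ is close to $P$. Apply the first paragraph along $\mathrm{Ver}(I)$, using Lemma 5. It shows that $Z_I$ is close to $P'=\mathcal G_I(X_I^*,P)$. By Lemma 7,
$$\mathbb E|P-P'|\le q^{-3}+q\delta<\tfrac12 .$$
Distinct encodings differ on a fraction at least $1-kh/q\ge7/8$ of the points. Hence $P=P'$, and (3) gives $P=Y_I^*$. ∎

**Networks.** A *network* has variables ranging over intervals, and *units* $z_i=[s_i]_{\alpha_i}^{\beta_i}$, where $s_i$ is affine in the variables and earlier units. Its objective is a quadratic polynomial $Q$ in the variables and units.

A *$\delta$-gradient* is computed by the chain rule, with the derivative of unit $i$ replaced by a multiplier $\theta_i\in[0,1]$ such that

- $\theta_i=1$ if $s_i\in[\alpha_i+\delta,\beta_i-\delta]$;
- $\theta_i=0$ if $s_i\notin(\alpha_i-\delta,\beta_i+\delta)$.

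A point is *$\delta$-critical* if some $\delta$-gradient satisfies (2) with tolerance $\delta$.

We regard $\Phi$ as a network as follows. A univariate piecewise linear function is a constant plus a combination of units, one per piece, with the slopes as coefficients. A positive part is a unit whose upper end exceeds the range of its argument by at least one. The minimum in (6) is written as $\min\{u,v\}=u-(u-v)_+$.

**Proposition 9.** *Suppose some $\delta$-gradient of $\Phi$ satisfies (2), with tolerance $\delta$ for register entries and $\delta N_I$ for each clock $t_I$. Then $t_o=U$ and $Y_o$ is close to $Y_o^*$.*

*Proof.* All derivatives below refer to this $\delta$-gradient.

Let $\theta_I$ be the multiplier of the positive part in (6). Let $\vartheta_I$ be the product of these multipliers over $I$ and its ancestors, and let $\vartheta_I^-$ be the product over its proper ancestors. Then the derivative of $\Phi$ with respect to $D_I$ is $N_I\vartheta_I\Gamma$. The derivative with respect to the cap $t_I+2$ is $N_I(\vartheta_I^--\vartheta_I)$.

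For a constraint $j$ owned by $I$, let $\sigma_j(a)$ be the multiplier of $(r_j(a)-\ell_j)_+$ minus that of $(-r_j(a)-\ell_j)_+$. Since $\ell_j>\delta$, at most one of the two is nonzero, and a nonzero $\sigma_j(a)$ has the sign of $r_j(a)$. If $j$ is off, then $\sigma_j=0$. Put
$$m_j\triangleq\Gamma\vartheta_I\,\mathbb E|\sigma_j| .$$
A violation of size at least $\delta$ forces $|\sigma_j(a)|=1$. Therefore
$$\vartheta_I\Gamma D_I\le\sum_{j\text{ owned by }I}(\Gamma\delta+q^2m_j). \tag{9}$$

*Step 1: the clocks agree.* Let $\theta_J'$ be the multiplier of $\kappa_J$, and define
$$f_I\triangleq(\vartheta_I^--\vartheta_I)+\Xi_I+\sum_{J\text{ child of }I}\theta_J'\,W(\kappa_J-t_J). \tag{10}$$
Here $N_I\Xi_I$ is the derivative of $\Phi$ with respect to $t_I$ through the slacks. Since $qN_J=N_I$,
$$\frac1{N_I}\frac{\partial\Phi}{\partial t_I}=\begin{cases}f_o-\frac12,&I=o,\\ f_I+W(t_I-\kappa_I),&I\ne o.\end{cases}$$

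The term $\Xi_I$ vanishes unless $t_I$ is within $\delta$ of a slot. If that slot switches $j$, then
$$|\Xi_I|\le q^3m_j\le q^{17},\qquad\text{and}\quad\Xi_I\ge0\ \text{ if $j$ is being switched on}. \tag{11}$$

At most one $\theta'_J$ in (10) is nonzero, because the windows are separated. By induction on the level $l$ of $I$, we obtain $|f_I|\le2lq^{17}$ and, for $I\neq o$,
$$|W(\kappa_I-t_I)-f_I|\le\delta,\qquad|t_I-\kappa_I|\le0.01 . \tag{12}$$
Indeed, (12) for the children gives the bound on $f_I$. This bound is much smaller than $W$, so (2) excludes $t_I\in\{-1,U+1\}$ and then gives (12).

*Step 2: the clocks describe one moment of the schedule.* Call a non-root block *running* if $1\le\kappa_J\le U-1$, and *idle* otherwise.

By (12), the clock of an idle block lies before all its slots and windows, or after all of them, with a margin. Its descendants are then idle too, and are all unstarted or all finished, respectively. So every constraint that an idle block $J$ owns is off. By induction on the level, $\Psi_J=0$, $\theta_J=1$ and $f_J=0$.

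The root and the running blocks thus form a chain, ending at some block $I_*$. Every other block of the chain has its clock inside a window, so its $\Xi$ is zero.

If $t_{I_*}$ is within $\delta$ of a slot, let $j_*$ be the constraint switched there, and let $\mathcal C$ be the smaller set in Lemma 6. Otherwise there is no $j_*$, and $\mathcal C$ is the current set of the schedule. In both cases $\mathcal C$ is closed and its members are on. All other constraints, except $j_*$, are off. The constraints in $\mathcal C\cup\{j_*\}$ are owned by blocks of the chain.

Summing (10) along the chain and using (12) gives
$$\big|f_o-(1-\vartheta_{I_*})-\Xi_{I_*}\big|\le k\delta. \tag{13}$$

*Step 3: if $\vartheta_{I_*}>0$, then all pinned registers are close to their true values, and $m_j\le q^{-12}$ for all $j$.*

Every block of the chain has $\theta_I>0$. So $\Gamma D_I\le t_I+2+\delta\le U+4$, and $D_I\le q^{-9}$. Hence $\mathbb E|r_j|\le2q^{-9}$ for $j\in\mathcal C$, and Lemma 8 gives the first claim.

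By Lemma 6, Lemma 7 now applies to every source of every constraint that is not off. For a test, $r_j$ and $\sigma_j$ vanish wherever the readings are correct. So $m_j\le2q\delta\Gamma\le q^{-12}$.

Next consider a register $y$ with true value $P$. We have
$$\frac{\partial\Phi}{\partial y(a)}=\sum_{j\text{ with target }y}\nu_j\,\Gamma\,\vartheta_{\mathrm{owner}(j)}\,\sigma_j(a)+B(a). \tag{14}$$
Here $\nu_j\in\{1,q\}$ is $N_{\mathrm{owner}(j)}$ divided by the length of $y$, and $B$ collects the derivatives that pass through $\tilde y$.

We claim that $\mathbb E|B|\le q^{30}\delta$. If $y$ is not pinned, only constraints that are off read it, and $B=0$. Suppose $y$ is pinned. At most $2q^4$ constraints read it. In each of them, a given entry of $\tilde y$ affects at most $q$ residuals, with derivative at most $q^4$. The derivative of $\Phi$ with respect to a residual is at most $q\Gamma$. So the derivative with respect to an entry of $\tilde y$ is at most $2q^{24}$.

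By Lemma 7, all sloped pieces of $R$ have multiplier zero, except at a fraction $\delta$ of the entries. The absolute slopes of $R$ and $L$ sum to at most $2q$ and $q^3$, and each line has fewer than $q$ summands. Thus $\mathbb E|B|\le4q^{29}\delta$, which proves the claim.

At most three rules have target $y$. Outside a fraction $6q\delta$ of the points, all of them that are not off have $r_j(a)=y(a)-P(a)$. At such a point, the nonzero terms of the sum in (14) all have the sign of $y(a)-P(a)$. Moving $y(a)$ toward $P(a)$ is feasible, so (2) bounds each of these terms in absolute value by $|B(a)|+\delta$. Averaging gives
$$m_j\le q^{30}\delta+\delta+6q\delta\Gamma\le q^{-12}.$$

*Step 4: either $f_o\ge0.7$, or $\vartheta_{I_*}=1$ and $f_o\le0.1$.*

Suppose first that $\vartheta_{I_*}=0$. If $j_*$ is being switched off, its owner is $I_*$, so $m_{j_*}=0$. By (11), $\Xi_{I_*}\ge0$ in every case. Then (13) gives $f_o\ge0.7$.

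Suppose now that $\vartheta_{I_*}>0$. Step 3 and (11) give $|\Xi_{I_*}|\le q^{-9}$. If $\vartheta_{I_*}<1/4$, then again $f_o\ge0.7$.

If $\vartheta_{I_*}\ge1/4$, then (9) gives $\Gamma D_I\le8q^{-6}$ along the chain. So the second argument of each minimum (6) on the chain is at most $8kq^{-6}$, while the first is at least $1$. Hence every $\theta_I$ on the chain equals $1$. Thus $\vartheta_{I_*}=1$, and (13) gives $f_o\le0.1$.

*Step 5: conclusion.* If $f_o\ge0.7$, then (2) forces $t_o=0$. But then all constraints are off, $I_*=o$ and $\vartheta_o=1$, which contradicts (13).

So $f_o\le0.1$ and $\vartheta_{I_*}=1$. Now (2) forces $t_o=U$, and $\mathcal C$ is the final set of the schedule. This set pins $Y_o$, and Step 3 completes the proof. ∎

It remains to pass from networks to quadratics. View the variables and units as vertices, with an edge of weight $c_{ji}$ from $i$ to $j$ if $i$ has coefficient $c_{ji}$ in $s_j$. Call a network *$M$-bounded* if:

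- all coefficients and interval ends are at most $M$ in absolute value, and all intervals have length at least $1/M$;
- each vertex meets at most $M$ edges and occurs in at most $M$ monomials of $Q$;
- for each vertex, the products of absolute edge weights, summed over all directed paths that start there or end there, total at most $M$.

**Lemma 10.** *Given an $M$-bounded network with $M\ge1/\delta$, one can construct in NC a quadratic $V_1$ on a box, with at most three variables per vertex. Its coefficients, box ends and numbers of nonzeros per row are at most $M^{O(1)}$. For some $\Lambda=M^{O(1)}$, every $\Lambda^{-1}$-KKT point of $V_1$ restricts to a $\delta$-critical point of the network.*

*Proof.* Make each unit a free variable $z_i\in[\alpha_i,\beta_i]$. Add variables $u_i,v_i\ge0$, with upper bounds $M^{O(1)}$ that exceed all possible values of $|s_i|+|\alpha_i|+|\beta_i|+1$. Put $V_1=Q+\Lambda\sum_i\psi_i$, where
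$$\psi_i=\tfrac12(z_i-s_i)^2+\tfrac12u_i^2-u_i(s_i-\beta_i)+\tfrac12v_i^2-v_i(\alpha_i-s_i).$$
Define
$$p_i=\Lambda\frac{\partial\psi_i}{\partial s_i}=\Lambda(s_i-z_i-u_i+v_i),\qquad g_i=\partial_iQ+\sum_jc_{ji}p_j .$$
For a variable of the network, $g_i$ is the partial derivative of $V_1$.

At a $\Lambda^{-1}$-KKT point, $u_i$ and $v_i$ are within $\Lambda^{-2}$ of $(s_i-\beta_i)_+$ and $(\alpha_i-s_i)_+$. Also
$$z_i=\big[s_i-(g_i+\xi_i)/\Lambda\big]_{\alpha_i}^{\beta_i}\quad\text{for some }|\xi_i|\le\Lambda^{-1}.$$
Let $\theta_i\in[0,1]$ be the secant slope of the projection between $s_i$ and $s_i-(g_i+\xi_i)/\Lambda$. If these points coincide, take a one-sided slope. Then
$$|p_i-\theta_ig_i|\le3/\Lambda. \tag{15}$$

Unrolling (15) along outgoing paths gives $|g_i|\le M^{O(1)}$, with an exponent independent of $\Lambda$. Hence $|z_i-[s_i]_{\alpha_i}^{\beta_i}|\le M^{O(1)}/\Lambda$. Unrolling this along incoming paths shows that all $z_i$ and $s_i$ are within $M^{O(1)}/\Lambda$ of their exact values in the network.

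Take $\Lambda$ to be a large enough fixed power of $M$. Then the $\theta_i$ are admissible multipliers at the exact values. By (15), the corresponding $\delta$-gradient differs from $(g_i)$ by at most $M^{O(1)}/\Lambda\le\delta/2$ in each variable. So it satisfies (2) with tolerance $\delta$. ∎

**Lemma 11.** *Let $V_2$ be a quadratic on $[-1,1]^{n'}$ that satisfies A2 and has at most $d$ nonzeros per row. Let $0<\varepsilon<1$. One can construct in NC an instance of (1) with $(2d+6)n'$ variables and nonnegative data, satisfying A1 and A2. For some $\varepsilon'=(\varepsilon/2d)^{O(1)}$, each of its $\varepsilon'$-stationary points yields in NC an $\varepsilon$-stationary point of $V_2$.*

*Proof.* Replace each variable by a path of $d'=2d+6$ copies. Add $\frac{\Lambda'}2(x-x')^2$ for each pair of consecutive copies. A variable occurs at most $d+3$ times in the monomials of $V_2$, counting a square twice. Reserve two consecutive copies for each occurrence, and substitute one of the two.

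Consider a $\gamma$-KKT point, with $\gamma\le1$. Take a gap between consecutive values of the copies of one variable, and sum (2) over the copies above the gap. At least one edge of the path crosses the gap, so $\Lambda'\cdot\text{gap}\le2d'$. Hence all the copies lie within $\rho=2d'^2/\Lambda'$ of one another.

Let $x_i$ be the first copy of variable $i$. If $x_i>-1+\rho$, then summing (2) over all its copies gives $\nabla_iV_2(\mathbf x)\le d'\gamma+\rho$. The symmetric statement holds if $x_i<1-\rho$. So $E_i(\mathbf x)\le d'\gamma+\rho$, which is at most $\varepsilon$ for $\gamma=\varepsilon/(2d')$ and $\Lambda'=4d'^2/\varepsilon$.

Now change the sign of every second copy. The added terms then have nonnegative coefficients. Each reserved pair offers both signs, so the substitutions can be chosen to make all other coefficients nonnegative too. Each copy interacts with at most three others. Finally, divide the objective by $4\Lambda'+2$ to obtain A2, and use the observation after (2). ∎

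### B. Proof of Theorem 2

The network $\Phi$ is not $q^{O(1)}$-bounded, because its scalar quantities act on whole arrays. We replicate these quantities.

An *averager* on $\mathbb F^l$ has $l$ layers, and layer $i$ averages along axis $i$. It maps an array to the constant array of its mean. Its units have intervals wide enough that their multipliers are always $1$.

Modify $\Phi$ as follows.

1. Compute each average $\mathbb E_a$ in $D_I$ by an averager.
2. Replace each clock $t_I$ by $N_I$ independent variables with the same range, followed by an averager.
3. Replace each scalar unit by $N_I$ copies, followed by an averager. The scalar units of block $I$ are the slot units of $t_I$, the unit $\kappa_I$, and the positive part in (6).
4. Let each user of a scalar read the entry of its averager that has the user's own index. If the dimensions differ, which is by at most one, drop or append a coordinate.
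5. Replace each factor $N_I$ in (7) by a sum over entries.

The new network computes $\Phi$, with $t_I$ equal to the mean of its copies. An averager is self-adjoint. So in the chain rule, each copy of a scalar receives the fraction $1/N_I$ of the total derivative with respect to that scalar. The copies of a unit have the same argument, and together they act as one unit with their mean multiplier, which is admissible. If a mean is not at a bound, then some copy is not at that bound. Hence every $\delta$-critical point of the new network satisfies the hypothesis of Proposition 9.

All degrees, coefficients and ranges are now $q^{O(1)}$. To bound the path sums, call an edge *mild* if it enters a unit of an averager, or if it leads from the averaged positive part in $\Psi_J$ to the positive part of the parent of $J$. The absolute weights of the mild edges entering a vertex sum to at most $2$, and so do those leaving it. Every path has $O(k^2)$ edges, and at most five of them are not mild. So the path sums are at most $2^{O(k^2)}q^{O(1)}$, and the network is $q^{O(1)}$-bounded.

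There are $h^{k-l}$ blocks of level $l$, and each contributes $q^{l+O(1)}$ vertices. The total is at most $kq^{k+O(1)}\le Tq^{O(1)}$.

Apply Lemma 10. Map its box affinely onto a cube $[-1,1]^{n'}$, and divide the objective by $q^{O(1)}$ to obtain A2. Then apply Lemma 11. The resulting instance satisfies A1–A3, has nonnegative data, and has $T\le n\le Tq^{O(1)}$.

For some $\varepsilon=q^{-O(1)}$, any $\varepsilon$-stationary point of this instance yields a $\delta$-critical point of the network. This follows from Lemma 11, the observation after (2), and Lemma 10. By Proposition 9, $Y_o$ is then close to $Y_o^*$. Lemma 7 recovers $Y_o^*$, which contains all the gate values.

Every step is in NC, and the construction never uses the values of the gates. Finally, $q=O(kT^{1/(k-1)})$, and the exponents $O(1)$ do not depend on $k$. For large enough $k$ we therefore have $n\le T^{1+\eta}$ and $\varepsilon\ge T^{-\eta}\ge n^{-\eta}$. ∎

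### C. Proofs of Proposition 1 and Theorem 3

An update in Algorithm 1 has length $\lambda\in[E_i/2,E_i]$, and $|\nabla_iV|\ge E_i$. It decreases $V$ by at least
$$\lambda E_i-\lambda^2/2\ge E_i^2/4>\varepsilon^2/4 .$$
Since $|V|\le3n/2$, there are at most $12n/\varepsilon^2$ updates. Each changes $O(1)$ residuals, which can be kept in a heap. This proves Proposition 1. ∎

Suppose an algorithm as in Theorem 3 exists, where we may assume $c<1$. Apply Theorem 2 with $\eta'=\min\{\eta,c/2\}$. An $n^{-\eta}$-stationary point is also $n^{-\eta'}$-stationary. So every circuit can be evaluated in parallel time
$$O\big(T^{(1+c/2)(1-c)}\big)+(\log T)^{O(1)}=O(T^{1-c/2}),$$
contrary to (H). For the last assertion, assume $C>0$ and take $\varepsilon=n^{-c/(2C)}$. ∎

### D. Proof of Theorem 4

Take the instance of Theorem 2 with parameter $\eta'$, and put $\varepsilon=n^{-\eta'}$. Choose an odd prime $p\in[\varepsilon^{-5},2\varepsilon^{-5}]$. Build a graph as follows.

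- For each variable $i$, take a group $G_i$ of $p$ vertices labelled by $\mathbb Z_p$.
- Join distinct vertices $u\in G_i$ and $v\in G_j$ if $(uv\bmod p)<\lfloor pA_{ij}\rfloor$. The case $i=j$ is included.
- Add $p$ *hubs*, and join each vertex of $G_i$ to $\lfloor pb_i\rfloor$ of them.
- Add $np+1$ further vertices, each joined to all the hubs and to nothing else.

The graph has $O(np^2)$ edges, which is at most $T^{1+\eta}$ for small $\eta'$.

Describe a locally maximal cut by signs $s_v=\pm1$, so that $s_v\sum_{w\sim v}s_w\le0$ for every $v$. The last $np+1$ vertices all take the sign opposite to the majority of the hubs. They outnumber the other neighbours of each hub, so all hubs have the same sign. We may take it to be $+1$. Let $x_i$ be the mean sign in $G_i$.

For functions $f,g:\mathbb Z_p\to[-1,1]$ and an integer $0\le K\le p$,
$$\sum_{u,v}f(u)g(v)\,\mathbf 1[(uv\bmod p)<K]=\frac Kp\sum_uf(u)\sum_vg(v)+O(p^{3/2}\log p).$$
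To see this, expand the indicator in characters. Its Fourier coefficients have absolute sum $O(\log p)$, and the matrix $(e^{2\pi\mathrm i\lambda uv/p})_{u,v}$ has norm $\sqrt p$ for $\lambda\neq0$.

Sum the local optimality conditions over the $p(1+x_i)/2$ positive vertices of $G_i$. Rounding and omitted loops contribute $O(p)$, so
$$\tfrac12p^2(1+x_i)\nabla_iV(\mathbf x)\le O(p^{3/2}\log p).$$
For large $T$ this gives $(1+x_i)\nabla_iV(\mathbf x)\le\varepsilon^2$. In the same way, the negative vertices give $(1-x_i)\nabla_iV(\mathbf x)\ge-\varepsilon^2$.

If $\nabla_iV\ge0$, then $E_i=\min\{\nabla_iV,\,1+x_i\}\le\varepsilon$. The other case is symmetric. So $\mathbf x$ is $\varepsilon$-stationary, and Theorem 2 recovers the gate values. The lower bound follows as in Appendix C. ∎
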